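# Rebracketing Can Halve the Worst-Case Residual Exponent of Mann's Iteration on CAT(1) Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Mann's iteration for a convex combination of the resolvents of finitely many convex functions with a common minimizer, on a complete CAT(1) space whose distances are less than $\pi/2$. Each resolvent keeps a fixed total weight, but the bracketing of the combination may change at every step. If each resolvent occurs once, the residual is $O(n^{-1/4})$. No larger exponent holds for every number of resolvents, even for equally weighted metric projections, whose exponent in a Hilbert space is $1/2$. For the nested combination of Kasahara and Kimura, with repetitions allowed, every exponent below $5/18$ holds and no exponent above $0.498$ does. The lower bounds are worst-case statements, in which the space depends on $n$.

**Keywords:** geodesic space; resolvent; convex combination; Mann's iteration; rate of convergence; lower bound

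## 1. Introduction

We consider how fast Mann's iteration [1] produces an approximate common fixed point of finitely many resolvents on a geodesic space. A geodesic joins only two points, so an average of several points must be built from binary ones. Kasahara and Kimura [2] used the nested combination

$$U_n^N=R_N,\qquad U_n^l=\sigma_n^lR_l\oplus(1-\sigma_n^l)U_n^{l+1},\qquad x_{n+1}=\alpha_nx_n\oplus(1-\alpha_n)U_n^0x_n \tag{1}$$

of resolvents $R_0,\dots,R_N$. They proved Δ-convergence on CAT(1) spaces for arbitrary coefficients in $[a,1-a]$. In a linear space, such an average depends only on the total weight of each operator. We ask what happens to the rate when these totals are fixed and only the way of forming the average changes.

In a Hilbert space, the averaged projection method studied by Crombez [3] is a gradient method, and the distance from $x_n$ to each set is $O(n^{-1/2})$; see [4]. In a CAT(0) space, Sipoş [5] studied asymptotic regularity for a convex combination of two firmly nonexpansive mappings, and Hasegawa and Kimura [6] avoided the dependence on order by using barycenters. Lytchak and Petrunin [7] showed that cyclic projections onto sets without a common point need not be asymptotically regular. In a CAT(1) space, Kimura and Kohsaka [8] obtained the rate $O(1/n)$ for the values of a single function, and Lauster and Luke [9] obtained rates for splitting methods under metric subregularity. We know of no earlier result showing that bracketing affects the exponent of the rate.

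Theorem 1 gives a rate for fixed total weights without any regularity assumption. Theorem 2 shows that merely reordering the midpoints of equally weighted projections can bring the worst-case exponent arbitrarily close to $1/4$, which matches Theorem 1. Theorem 3 shows that the exponent $1/2$ already fails for (1) with $N=5$, when weight is moved only between two occurrences of the same projection.

The upper bound uses a moving reference point, an idea from the last-iterate analyses of Shamir and Zhang [10] and of Zamani and Glineur [11]. As in [11,12], our examples define a convex function by affine pieces along a prescribed path. Gluing copies of a space to turn reflections into geodesics is a device of Burago, Ferleger, and Kononenko [13].

## 2. Preliminaries

We refer to [14,15] for CAT(0) and CAT(1) spaces. A CAT(1) space $X$ is *admissible* if all its distances are less than $\pi/2$. The point of $[x,y]$ at distance $(1-\sigma)d(x,y)$ from $x$ is written $\sigma x\oplus(1-\sigma)y$. Every CAT(0) space is CAT(1). In a complete CAT(0) space, metric projections onto nonempty closed convex sets are nonexpansive, and so are convex combinations of nonexpansive mappings.

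Let $X$ be an admissible complete CAT(1) space, and put $\psi(t)=\tan t\sin t=1/\cos t-\cos t$. The resolvent of a proper lower semicontinuous convex function $f$ is

$$R_fx=\operatorname*{argmin}_{y\in X}\{f(y)+\psi(d(y,x))\}.$$

It is single-valued and Δ-demiclosed, and its fixed points are the minimizers of $f$. The resolvent of the indicator function of a nonempty closed convex set is the metric projection; see [2,16]. We write

$$|xy|=2\sin\frac{d(x,y)}2,\qquad D(x,y)=1-\cos d(x,y)=\tfrac12|xy|^2.$$

Note that $|xy|^2\le\psi(d(x,y))\le|xy|^2/\cos d(x,y)$.

Fix positive weights $w_0,\dots,w_N$ with sum $1$. A *bracketing* is a finite rooted binary tree with the following data. Each vertex $v$ has a mass $m_v>0$, and the mass of an internal vertex is the sum of the masses of its two children. Each leaf has a label in $\{0,\dots,N\}$, and the leaves with label $k$ have total mass $w_k$.

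Given $y^0,\dots,y^N\in X$, put $u_v=y^k$ at each leaf with label $k$, and

$$u_v=\frac{m_{v'}}{m_v}u_{v'}\oplus\frac{m_{v''}}{m_v}u_{v''}$$

at a vertex with children $v',v''$. The point at the root is the *combination* of $y^0,\dots,y^N$. The *depth* is the largest number of edges between the root and a leaf. A bracketing is *nested* if every internal vertex has a leaf as a child, as in (1).

Let $f^0,\dots,f^N$ be proper lower semicontinuous convex functions with $F=\bigcap_k\operatorname{argmin}f^k\neq\emptyset$. A *Mann sequence* is given by

$$x_{n+1}=\alpha_nx_n\oplus(1-\alpha_n)U_nx_n,$$

where $U_nx$ is the combination of $R_{f^0}x,\dots,R_{f^N}x$ by a bracketing that may depend on $n$. The weights $w_k$ do not depend on $n$. The *residual* is

$$\operatorname{res}(x)=\max_kd(x,R_{f^k}x).$$

We use four known results.

**Lemma 1** (Kimura–Satô [17])**.** *In an admissible CAT(1) space, let $u=\sigma y\oplus(1-\sigma)z$ and $\ell=d(y,z)$. Then, for every $x$,*

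$$\cos d(x,u)\sin\ell\ge\cos d(x,y)\sin(\sigma\ell)+\cos d(x,z)\sin((1-\sigma)\ell).$$

In particular, $\cos d(x,\cdot)$ is concave, so $D(x,\cdot)$ and $\psi(d(x,\cdot))$ are convex.

**Lemma 2** (Berestovskii; see [14], Theorem II.3.14)**.** *The cone over an admissible CAT(1) space, in which $sx$ and $ty$ have squared distance $(s-t)^2+st|xy|^2$, is a CAT(0) space.*

The quadruple inequality for CAT(0) spaces [15] therefore gives

$$D(x',y)+D(x,y')\le D(x',y')+D(x,y)+|xx'|\,|yy'|. \tag{2}$$

**Lemma 3** (Reshetnyak; see [14], Theorem II.11.1)**.** *The space obtained by gluing two complete CAT(0) spaces along isometric nonempty closed convex subsets is a complete CAT(0) space. It contains both spaces isometrically.*

**Lemma 4** (Kimura–Saejung–Yotkaew [18])**.** *Let $\{x_n\}$ lie in a ball of radius less than $\pi/2$ in a complete CAT(1) space. If $\{d(x_n,z)\}$ converges for every Δ-limit $z$ of a subsequence, then $\{x_n\}$ is Δ-convergent.*

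## 3. Lemmas for Repeated Convex Combinations

We first prove the estimates for the upper bound. In Lemmas 5–8, $X$ is an admissible complete CAT(1) space. For a combination $u$ of $y^0,\dots,y^N$, define

$$V=\sum_{v\ne\text{root}}m_v\,d(u_v,u_{\operatorname{parent}(v)})^2.$$

**Lemma 5.** *For every $z\in X$,*

$$D(u,z)\le\sum_kw_kD(y^k,z)-\frac V2\min_k\cos d(y^k,z).$$

**Proof.** Consider an internal vertex $v$ with coefficient $\sigma$, whose children are at distance $\ell>0$. The two edges to its children contribute $m_v\sigma(1-\sigma)\ell^2$ to $V$.

The coefficients $\sin(\sigma\ell)/\sin\ell$ and $\sin((1-\sigma)\ell)/\sin\ell$ are at least $\sigma$ and $1-\sigma$, respectively. Their sum, as a function of $\sigma$, equals $1$ at both endpoints and has second derivative at most $-\ell^2$. It is therefore at least $1+\sigma(1-\sigma)\ell^2/2$. By concavity, $\cos d(\cdot,z)\ge\min_k\cos d(y^k,z)$ at all vertices. Hence Lemma 1 gives

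$$D(u_v,z)\le\sigma D(u_{v'},z)+(1-\sigma)D(u_{v''},z)-\tfrac12\sigma(1-\sigma)\ell^2\min_k\cos d(y^k,z).$$

This also holds for $\ell=0$. Multiply by $m_v$ and sum over the internal vertices. □

The nested case of the next lemma is a form of Hardy's inequality.

**Lemma 6.** *We have $\sum_kw_kd(y^k,u)^2\le\Lambda V$ if the depth is at most $\Lambda$, or if the bracketing is nested and $\Lambda=9$.*

**Proof.** In the first case, apply the triangle and Cauchy–Schwarz inequalities along the path to each leaf. Then sum with the masses of the leaves.

In the nested case, there is a path $v_0,\dots,v_L$ from the root to a leaf that contains all internal vertices. Let $M_l$ be the mass of $v_l$, and put $t_l=d(u_{v_l},u_{v_{l+1}})$ and $S_l=\sum_{i<l}t_i$. The other child of $v_l$ is a leaf of mass $m_l=M_l-M_{l+1}$. Its distance $\ell_l$ from $u_{v_l}$ satisfies $m_l\ell_l=M_{l+1}t_l$. Put

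$$P=\sum m_l\ell_l^2,\quad T=\sum M_{l+1}t_l^2,\quad Q=\sum m_l\ell_lS_l,\quad A=\sum m_lS_l^2+M_LS_L^2.$$

Then $V=P+T$, and summation by parts gives $A=2Q+T$. Since $Q\le P+A/4$, we get $A\le4P+2T$. Thus

$$\sum_kw_kd(y^k,u)^2\le A+2Q+P=2A-T+P\le9P+3T\le9V.\qquad\square$$

**Lemma 7.** *Let $f\ge0$ be proper, lower semicontinuous, and convex. Put $\bar x=R_fx$ and $\mu=(1+\cos^{-2}d(x,\bar x))^{-1}$. If $f(z')<\infty$, then*

$$\cos d(x,z')\le\big(\cos d(x,\bar x)-\mu f(\bar x)\big)\cos d(\bar x,z')+\mu f(z'). \tag{3}$$

*Moreover, for every $z\in X$,*

$$\begin{aligned}D(\bar x,z)-D(x,z)\le{}&-\tfrac12|x\bar x|^2+|x\bar x|\,|zz'|+\tfrac12\big(f(z')-f(\bar x)\big)\\&+D(x,\bar x)f(\bar x)+\big(D(x,\bar x)+f(\bar x)\big)D(\bar x,z').\end{aligned} \tag{4}$$

**Proof.** We adapt the argument of [8], Lemma 3.1. Inequality (3) is trivial if $\ell=d(\bar x,z')=0$. Otherwise, let $z_t$ be the point of $[\bar x,z']$ at distance $t$ from $\bar x$. Since $f$ is convex and nonnegative,

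$$f(z_t)\le\frac{\sin(\ell-t)f(\bar x)+\sin t\,f(z')}{\sin\ell}.$$

Together with Lemma 1, this bounds $f(z_t)+\psi(d(x,z_t))$ from above by a smooth function of $t$, with equality at $t=0$. By the minimality of $\bar x$, that function has a nonnegative derivative at $0$. This means

$$f(z')-f(\bar x)\cos\ell-\mu^{-1}\big(\cos d(x,z')-\cos d(x,\bar x)\cos\ell\big)\ge0,$$

which is (3). We can rewrite it as

$$D(\bar x,z')-D(x,z')\le-\big(D(x,\bar x)+\mu f(\bar x)\big)\big(1-D(\bar x,z')\big)+\mu f(z').$$

Now (4) follows from (2) and $\frac12-D(x,\bar x)\le\mu\le\frac12$. □

For $x,z\in X$ and $\tau\in[0,1]$, form $\tau x\oplus(1-\tau)z$ in the cone of Lemma 2. It lies in the flat sector over $[x,z]$. Hence it equals $\varrho\,M_\tau(x,z)$ for a point $M_\tau(x,z)\in[x,z]$, where $\varrho^2=1-\tau(1-\tau)|xz|^2$.

**Lemma 8.** *Let $m=M_\tau(x,z)$ and $m'=M_\tau(x',z')$, with corresponding factors $\varrho$ and $\varrho'$. Let $f\ge0$ be convex. Then*

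$$\varrho D(x,m)\le(1-\tau)^2D(x,z),\qquad\sqrt{\varrho\varrho'}\,|mm'|\le\tau|xx'|+(1-\tau)|zz'|,$$

*and $\varrho f(m)\le\tau f(x)+(1-\tau)f(z)$.*

**Proof.** The first two inequalities follow from the formula for the cone metric and the convexity of a CAT(0) metric. For the third, suppose $\ell=d(x,z)>0$ and write $m=\sigma x\oplus(1-\sigma)z$. In the flat sector, $\tau/\varrho=\sin(\sigma\ell)/\sin\ell\ge\sigma$. Likewise $(1-\tau)/\varrho\ge1-\sigma$. □

Next, we prepare the examples. The following space turns the order of midpoints into the order of Euclidean projections.

**Lemma 9.** *Let $E$ be a Euclidean space. Let $H_i=\{p:\langle n_i,p\rangle\le0\}$, $1\le i\le M$, be half-spaces with $\langle n_i,n_j\rangle\ge0$ for all $i,j$, and let $P_i$ be the projection onto $H_i$. Form $W$ from $E\times\{0,1\}^M$ by identifying $(p,\epsilon)$ with $(p,\epsilon')$ whenever $p\in H_i$ for every $i$ with $\epsilon_i\ne\epsilon_i'$.*

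*With its length metric, $W$ is a proper CAT(0) space that contains each page $E\times\{\epsilon\}$ isometrically. If $\epsilon$ and $\epsilon'$ differ exactly in the $i$th coordinate, then the midpoint of $(p,\epsilon)$ and $(p,\epsilon')$ is $(P_ip,\epsilon)$.*

**Proof.** We use induction on $M$, showing also that every geodesic is a finite union of segments lying in pages. The case $M=0$ is trivial. Let $W'$ be the space for $H_1,\dots,H_{M-1}$.

Since $P_Mp=p-tn_M$ with $t\ge0$, we have $P_M(H_i)\subset H_i$ for every $i$. Thus $(p,\epsilon)\mapsto(P_Mp,\epsilon)$ is well defined on $W'$. It is nonexpansive on each page, and hence on $W'$. Its fixed point set is the part of $W'$ lying over $H_M$, which is therefore closed and convex. The space $W$ consists of two copies of $W'$ glued along this set, so Lemma 3 applies. A geodesic between the two copies splits into one geodesic in each, which completes the induction.

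Flipping the $i$th coordinate is an isometry of $W$. It exchanges the two given points and so fixes their midpoint, which must then lie over $H_i$. The natural map $W\to E$ is nonexpansive, so the two points are at distance at least $2d(p,H_i)$. The path through $(P_ip,\epsilon)$ has exactly this length. □

We now describe a polygon that the iterates will follow. Fix $q>1$, $\nu>0$, $\eta>0$, and an integer $S\ge1$, and put $\lambda=q^{-\nu}$. Fix a real sequence $(g_l)_{l\in\mathbb Z}$ with $g_l=0$ for $l<0$ and $g_l=g_S$ for $l\ge S$. Define

$$c_l=\sum_{i=0}^Sq^i(g_{i-1}-g_i)g_{i-l}+q\eta\,\mathbf 1_{l=1}-\eta\,\mathbf 1_{l=0}. \tag{5}$$

For $J\ge2$, let $Z$ be the Euclidean space with orthonormal basis $e_0,\dots,e_{J+S},e_0',\dots,e_J'$. Put

$$p_j=\sum_{i=0}^{J+S}q^{i/2}g_{i-j}e_i+\sqrt\eta\,q^{j/2}e_j'\quad(0\le j\le J),\qquad v_j=p_{j+1}-p_j\quad(0\le j<J).$$

For a sequence $b=(b_i)$ in $[0,1]$, put $\varphi[b]=\eta^{-1/2}\sum_{i=0}^Jb_i\lambda^iq^{-i/2}e_i'$. Direct calculation gives

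$$\langle v_j,p_i\rangle=q^jc_{i-j},\qquad\langle\varphi[b],p_i\rangle=b_i\lambda^i. \tag{6}$$

Moreover, $\|p_J\|=O(q^{J/2})$, $\|v_j\|^2=q^j(c_1-c_0)\ge\eta q^j$, and $\|\varphi[b]\|=O(1)$. In the examples, constants implied by $O(\cdot)$ never depend on $J$, $j$, or the small parameter $\gamma$ introduced below.

A *position* is a pair $(j,\tau)$ with $0\le j<J$ and $\tau\in[0,1]$. We associate with it

$$y=p_{j+1}-\tau v_j,\qquad\rho=(1-\tau)\lambda^{j+1}+\tau\lambda^j.$$

Fix $0<t_0\le t_1$. A *control* assigns to each position a number $t\in[t_0,t_1]$ and a sequence $(r_l)_{l\in\mathbb Z}$ in $[0,1]$. We require that $\rho t$ and all $\rho r_l$ be affine in $\tau$ for fixed $j$, and that

$$tc_0+r_0-1=tc_1+\lambda r_1-\lambda\ge0,\qquad t\lambda^{-l}c_l+r_l\le1\quad(l\ne0,1). \tag{7}$$

Let $E=Z\times\mathbb R$, and call the last coordinate the height. For $\gamma\in\,]0,1]$ and a fixed $\vartheta\in[0,1[$, define at each position

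$$u=t(\lambda/q)^jv_j+\varphi[(r_{i-j})_i],\qquad A=(y,\gamma\rho),\qquad Y=\big(y+(1-\vartheta)\gamma^2\rho u,\ \vartheta\gamma\rho\big).$$

Note that $\|u\|=O(1)$.

**Lemma 10.** *For every control, there is a closed convex set $C\subset E$ with $0\in C$ such that $P_CY=A$ at every position.*

**Proof.** For each position, consider the affine function $z\mapsto\langle u,z\rangle-\lambda^j(tc_0+r_0-1)$. By (6) and (7), it is nonpositive at $0$. It is at most $\lambda^i$ at $p_i$, with equality for $i=j,j+1$.

Let $\Phi$ be the supremum of these functions. Then $\Phi$ is convex and Lipschitz, and $\Phi(0)\le0$. At every position, $\Phi(y)=\rho$ and $u\in\partial\Phi(y)$. Take $C=\{(z,h):h\ge\gamma\Phi(z)\}$. The vector $Y-A=(1-\vartheta)\gamma\rho(\gamma u,-1)$ is an outward normal of $C$ at $A$. □

**Lemma 11.** *Fix $\kappa,\gamma_0>0$. Suppose that for all $J\ge2$ and $\gamma\le\gamma_0$ there are a control, a proper CAT(0) space $W$ containing $E$ isometrically, and closed convex sets $C_0,\dots,C_N\subset W$ containing $0$, with the following property. At each position, some combination $U$ of the projections onto these sets satisfies*

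$$UY=Y-\kappa\gamma^2\rho t(\lambda/q)^j(v_j,0). \tag{8}$$

*Then there is $c>0$ such that, for every $n$, one of these spaces can be rescaled so that the following holds. On its closed ball $X$ of radius $1/2$ about $0$, the projections onto $C_k\cap X$ have a Mann sequence with $\alpha_i=1/2$ that uses only the above bracketings and satisfies*

$$\sup_{i\ge n}\operatorname{res}(x_i)\ge c\,n^{-1/(2+4\nu)}.$$

**Proof.** Write $Y=(y,0)+o_j(\tau)$. Then $o_j$ is affine and $\|o_j(\tau)\|=O(\gamma\lambda^j)$. Put $\epsilon_j(\tau)=\frac12\kappa\gamma^2\rho t(\lambda/q)^j$. This number lies between two positive constant multiples of $\gamma^2(\lambda^2/q)^j$.

Start from $x_1=(p_J,0)$ and run the phases $j=J-1,\dots,0$. Phase $j$ starts with $\tau=0$. At each step, apply $T=\frac12I\oplus\frac12U$ for the position $(j,\tau)$, and then increase $\tau$ by $\epsilon_j(\tau)$. The phase ends as soon as $\tau\ge1$.

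Each $T$ is nonexpansive, and (8) gives

$$TY=\big(p_{j+1}-(\tau+\epsilon_j(\tau))v_j,\,0\big)+o_j(\tau).$$

Thus, within a phase, the distance from the iterate to the current $Y$ grows by at most the variation of $o_j$, which is $O(\gamma\lambda^j)$. The first $Y$ is within $O(\gamma\lambda^j)$ of $(p_{j+1},0)$, and the last $TY$ is within $O(\gamma\lambda^j)$ of $(p_j,0)$. Since $\sum_j\lambda^j<\infty$, every phase $j$ ends within $O(\gamma)$ of $(p_j,0)$.

Fix $\gamma$ so small that this error is at most $\sqrt\eta/4$. During phase $0$, the iterate then moves at least $\sqrt\eta/2$, in a number of steps bounded independently of $J$. Balls are convex, so $d(x_i,x_{i+1})\le\max_kd(x_i,C_k)$. Hence some iterate in phase $0$ has $\max_kd(x_i,C_k)\ge c'$, where $c'>0$ is independent of $J$.

Phase $J-1$ takes at least a constant multiple of $q^{(1+2\nu)J}$ steps. We can therefore choose $J$ so that it takes at least $n$ steps and $q^{(1+2\nu)J}=O(n)$. After phase $0$, continue with the last bracketing.

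Finally, multiply the metric by a constant multiple of $q^{-J/2}$ so that $d(x_1,0)\le1/2$. The projections fix $0$ and are nonexpansive. They therefore preserve $X$ and agree there with the projections onto $C_k\cap X$. Since $q^{-J/2}$ is at least a constant multiple of $n^{-1/(2+4\nu)}$, the result follows. □

The ball $X$ in Lemma 11 is a compact CAT(0) space of diameter at most $1$. In particular, it is an admissible complete CAT(1) space. The last lemma supplies the polygon for the sharp example.

**Lemma 12.** *Let $0<\nu<1/2$. There are $K\in[1,2[$ and a Lipschitz function $G\colon\mathbb R\to\mathbb R$, zero on $]-\infty,0]$ and eventually constant, such that*

$$\Gamma(s)=-\int_{\mathbb R}e^\xi G'(\xi)G(\xi-s)\,d\xi$$

*satisfies $\Gamma(0)=1$ and $e^{\nu s}\Gamma(s)\le K$ for all $s$.*

**Proof.** Put $\mu=1+\nu$ and $K_0=1+2\nu$. Let $G$ be the continuous function that vanishes for $\xi\le-\epsilon$, is affine on $[-\epsilon,0]$, and equals $1+K_0e^{-\mu\min\{\xi,1/\epsilon\}}$ for $\xi\ge0$. The interval $[-\epsilon,0]$ contributes a nonpositive amount to $\Gamma(s)$. On $]0,1/\epsilon[$ we have $-e^\xi G'(\xi)=K_0\mu e^{-\nu\xi}$. Hence, for all $s$,

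$$e^{\nu s}\Gamma(s)\le I:=K_0\mu\int_{\mathbb R}e^{-\nu\xi}G(\xi)\,d\xi.$$

As $\epsilon\to0$, we have $I\to K_0\mu(1/\nu+1)=K_0\mu^2/\nu$. Since $G(0)=2\mu$, we also have

$$\Gamma(0)\to K_0\mu^2/\nu-2\mu^2=\mu^2/\nu.$$

Thus $I/\Gamma(0)\to K_0<2$. Fix a small $\epsilon$. Translating and scaling $G$ multiply $\Gamma$ by a positive constant, so the required normalizations can be arranged. □

## 4. Iterative Schemes with Changing Bracketings

We prove the upper bound first and then the two lower bounds.

**Theorem 1.** *Let $X$ be an admissible complete CAT(1) space, and let $f^0,\dots,f^N$ be proper lower semicontinuous convex functions with $F\ne\emptyset$. Let $\{x_n\}$ be a Mann sequence with fixed weights $w_k$, with $\alpha_n\in[0,1-a]$ for some $a>0$, and with $d(x_1,F)\le r<\pi/2$. Suppose that one of the following holds:*

*(a) every bracketing has depth at most $\Lambda$, where $\Lambda\ge1$;*

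*(b) every bracketing is nested, and $\Lambda=9$.*

*Then $\{x_n\}$ Δ-converges to a point of $F$. Moreover, for $0<b<(1+1/\Lambda)/4$,*

$$\operatorname{res}(x_n)\le B\,d(x_1,F)\,n^{-b},$$

*where $B$ depends only on $a$, $b$, $r$, $\Lambda$, and $\min_kw_k$.*

**Proof.** All constants in this proof depend only on the listed quantities. Normalize $\min f^k=0$, and put

$$\theta=\frac1\Lambda,\quad\beta_i=1-\alpha_i,\quad y_i^k=R_{f^k}x_i,\quad E_i=\frac12\sum_kw_k\big(f^k(y_i^k)+\psi(d(x_i,y_i^k))\big).$$

Then $\operatorname{res}(x_i)^2=O(E_i)$.

Let $p\in F$. By (3), both $d(x_i,y_i^k)$ and $d(y_i^k,p)$ are at most $d(x_i,p)$. Hence $d(x_i,p)$ is nonincreasing. For $p=P_Fx_1$, all these distances are at most $r$. Then (3) and the concavity of $\cos d(\cdot,p)$ give $\cos d(x_{i+1},p)-\cos d(x_i,p)\ge cE_i$ with $c>0$. Therefore

$$\Sigma:=\sum_iE_i=O\big(d(x_1,F)^2\big). \tag{9}$$

In particular, $\operatorname{res}(x_i)\to0$. By Δ-demiclosedness, every subsequential Δ-limit lies in $F$. Lemma 4 now gives Δ-convergence.

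To prove the rate, fix $n$. For $i\le n$, put

$$s_i=s_*+\sum_{j=i}^{n-1}\beta_j,\qquad\tau_i=\frac{b\beta_i}{s_i},$$

where the constant $s_*\ge1$ is chosen below. Starting at an index $i_0\le n$, also chosen below, define

$$z_{i_0}=x_{i_0},\quad z_{i_0}^k=y_{i_0}^k,\qquad z_{i+1}=M_{\tau_i}(x_i,z_i),\quad z_{i+1}^k=M_{\tau_i}(y_i^k,z_i^k),$$

and

$$L_i=D(x_i,z_i)+\theta E_i+\frac{s_i}2\sum_kw_k\left(\frac{f^k(z_i^k)}{1-b}+\frac{|z_iz_i^k|^2}b\right).$$

We claim that there are constants $L_*\in\,]0,1]$ and $B_1$ such that

$$L_{i+1}\le(1-\tau_i)^2L_i\exp\big(B_1(\tau_iL_i+E_i)\big)\qquad\text{whenever }L_i\le L_*. \tag{10}$$

Write $\tau=\tau_i$, $\beta=\beta_i$, and $d_k=|x_iy_i^k|$. Let $V$ be the quantity of Section 3 for the combination $U_ix_i$. The points $x_i,y_i^k,z_i,z_i^k,z_{i+1},z_{i+1}^k$ are within $O(\sqrt{L_i})$ of each other. Lemma 5 with $z=x_i$ gives $V=O(E_i)$. Applying Lemma 5 with $z=z_{i+1}$, and then (4) with $z'=z_{i+1}^k$, we obtain

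$$\begin{aligned}D(x_{i+1},z_{i+1})\le{}&D(x_i,z_{i+1})-\frac{\beta V}2+O(E_iL_i)\\&+\beta\sum_kw_k\left(-\frac{d_k^2}2+d_k|z_{i+1}z_{i+1}^k|+\frac{f^k(z_{i+1}^k)-f^k(y_i^k)}2\right).\end{aligned} \tag{11}$$

Next, use $y_i^k$ as a competitor in the definition of $R_{f^k}x_{i+1}$. The convexity of $\psi(d(y_i^k,\cdot))$, the expansion $\psi(t)=t^2+O(t^4)$, and Lemma 6 give

$$E_{i+1}\le E_i+\frac\beta2\Big(\Lambda V-\sum_kw_kd_k^2\Big)+O(E_i^2). \tag{12}$$

The terms containing $V$ cancel when we add $\theta$ times (12) to (11). Put

$$\delta_k=\tau d_k+(1-\tau)|z_iz_i^k|,\qquad\phi_k=\tau f^k(y_i^k)+(1-\tau)f^k(z_i^k).$$

By Lemma 8, the quantities $D(x_i,z_{i+1})$, $|z_{i+1}z_{i+1}^k|$, and $f^k(z_{i+1}^k)$ are at most $1+O(\tau L_i)$ times $(1-\tau)^2D(x_i,z_i)$, $\delta_k$, and $\phi_k$, respectively. Since $s_i\tau\le1$, both $s_i\delta_k^2$ and $s_i\phi_k$ are $O(L_i)$. Hence

$$L_{i+1}\le(1-\tau)^2D(x_i,z_i)+\theta E_i+\frac12\sum_kw_k(I_k+I_k')+O(\tau L_i^2+E_iL_i),$$

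where

$$I_k=\frac{s_{i+1}}b\delta_k^2+2\beta d_k\delta_k-\beta(1+\theta)d_k^2,\qquad I_k'=\Big(\frac{s_{i+1}}{1-b}+\beta\Big)\phi_k-\beta f^k(y_i^k).$$

Since $(1-\tau)^2|z_iz_i^k|^2\ge\delta_k^2-2\tau d_k\delta_k$, we have

$$I_k\le(1-\tau)^2\frac{s_i}b|z_iz_i^k|^2-\frac\beta b(\delta_k-2bd_k)^2-\beta(1+\theta-4b)d_k^2.$$

Since $s_{i+1}+\beta(1-b)=(1-\tau)s_i$, we also have

$$I_k'\le(1-\tau)^2\frac{s_i}{1-b}f^k(z_i^k)-\beta\,\frac{1-2b}{1-b}f^k(y_i^k).$$

As $4b<1+\theta\le2$, the negative terms contribute at most $-c'\beta E_i$ in total, with $c'>0$ independent of $s_*$. On the other hand, $\theta E_i\le(1-\tau)^2\theta E_i+\beta E_i/s_*$. Taking $s_*=\max\{1,1/c'\}$ and using $\tau\le1/2$, we obtain (10).

Let $B_2$ be a constant upper bound for $\exp(B_1(1+\Sigma))$, and put $\Pi_i=\prod_{j=i_0}^{i-1}(1-\tau_j)^2$. We have $\sum_i\tau_i\Pi_i\le\sum_i(\Pi_i-\Pi_{i+1})\le1$. Induction using (10) therefore shows that

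$$L_i\le B_2\Pi_iL_{i_0}\quad(i_0\le i\le n),\qquad\text{provided that }B_2L_{i_0}\le L_*. \tag{13}$$

It remains to choose $i_0$. Let $0<\epsilon<1/2$ and $n\ge1/\epsilon$. Since $\sum_{h=\lceil\epsilon n\rceil}^n1/h\ge\log(1/(2\epsilon))$, there is an integer $h\in[\epsilon n,n]$ with

$$hE_{n+1-h}\le\frac{\Sigma}{\log(1/(2\epsilon))}.$$

Take $i_0=n+1-h$. Then $L_{i_0}=O(hE_{i_0})$, so the condition in (13) holds once $\epsilon$ is a sufficiently small constant. Moreover,

$$\Pi_n\le\exp\Big(-2b\sum_{j=i_0}^{n-1}\frac{\beta_j}{s_j}\Big)\le\Big(\frac{s_n+1}{s_{i_0}+1}\Big)^{2b}=O(n^{-2b}).$$

Thus $\theta E_n\le L_n=O(\Sigma n^{-2b})$. For $n<1/\epsilon$, the same bound on $E_n$ follows from $E_n\le\Sigma$. With (9), this proves the theorem. □

**Theorem 2.** *For every $b>1/4$, there are an integer $M$ and a constant $c>0$ with the following property. For every $n$, there are a compact CAT(0) space $X$ of diameter at most $1$, a family of $2^M$ closed convex subsets with nonempty intersection $F$, and a Mann sequence for their projections such that*

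$$d(x_1,F)\le\frac12\qquad\text{and}\qquad\sup_{i\ge n}\operatorname{res}(x_i)\ge c\,n^{-b}.$$

*Here $\alpha_i=1/2$, and every $U_i$ is formed by $M$ rounds of midpoints, with each projection occurring exactly once. Only the pairing depends on $i$.*

**Proof.** Choose $\nu\in\,]0,1/2[$ with $1/(2+4\nu)\le b$, and take $G$, $\Gamma$, and $K$ from Lemma 12. Fix $t_*\in\,]1/2,1/K[$. Then fix $\zeta\in\,]0,1/4]$ so small that

$$(t_*-3\zeta)(1-\zeta)\ge\tfrac12+\zeta,\qquad(t_*+3\zeta)(K+\zeta)+\zeta\le1. \tag{14}$$

Put $\eta=\zeta/(4t_*)$. For $\delta>0$, let $q=e^\delta$ and $g_l=G(l\delta)$.

The sum in (5) is a Riemann–Stieltjes sum and equals $\Gamma(l\delta)+O(\delta)$, uniformly in $l$. It vanishes when $l\delta$ exceeds a fixed constant. As $\delta\to0$, we have $\lambda\to1$, $c_0\to1-\eta$, and $c_1-c_0\to2\eta$. Consequently,

$$t(r):=\frac{r(1-\lambda+\lambda\zeta)-(1-\lambda)}{c_1-c_0}\longrightarrow2rt_*.$$

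We can therefore fix $\delta$ so that

$$c_0\ge1-\zeta,\qquad\lambda^{-l}c_l\le K+\zeta\ \ (l\ne0,1),\qquad|t(r)-t_*|\le3\zeta\ \text{ if }|r-\tfrac12|\le\zeta.$$

The sequence $(c_l)$ is bounded and vanishes for large $l$. Choose $m\ge3$ with $\lambda^{-l}c_l\le1/4$ for $|l|\ge m-1$. Let $\chi$ be the $m$-periodic sequence with $\chi_0=1$, $\chi_1=1-\zeta$, and $\chi_2=\dots=\chi_{m-1}=\zeta$.

If $|r-1/2|\le\zeta$, then $t=t(r)$ and $r_l=r\chi_l$ satisfy (7). Indeed, the equality is the definition of $t(r)$, and nonnegativity follows from the first inequality in (14). The second inequality in (14) covers $l\not\equiv0,1\pmod m$. For the remaining $l\ne0,1$, we have $t\lambda^{-l}c_l+r_l\le1/4+3/4$.

Fix an integer $R\ge1/\zeta$, and put $\varphi_k=\varphi[(\chi_{i-k})_i]$ for $0\le k<m$. Consider the $M=mR+1$ half-spaces

$$H_0=\{(z,h):h\le0\},\qquad H_{k,i}=\Big\{(z,h):h\le\frac iR\gamma\langle\varphi_k,z\rangle\Big\}\quad(0\le k<m,\ 1\le i\le R).$$

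Their normals are $(0,1)+O(\gamma)$, so Lemma 9 applies for small $\gamma$. Let $W$ be the resulting space, and identify $E$ with one page.

Consider a position $(j,\tau)$, and let $k\equiv j\pmod m$. Put $\omega=\gamma^2\|\varphi_k\|^2$ and $\hat\rho=\langle\varphi_k,y\rangle\in[(1-\zeta)\rho,\rho]$. Project $A=(y,\gamma\rho)$ successively onto $H_{k,R},\dots,H_{k,1},H_0$. Each projection lands on the boundary of its half-space. The successive points are

$$\Big(y+\gamma^2s_i\varphi_k,\ \frac iR\gamma(\hat\rho+\omega s_i)\Big),\qquad i=R,\dots,0,$$

where

$$s_R=\frac{\rho-\hat\rho}{1+\omega},\qquad s_i=s_{i+1}+\frac i{R^2}\cdot\frac{\hat\rho+\omega s_{i+1}}{1+(i/R)^2\omega}.$$

Thus $s_0$ is linear in $(\rho,\hat\rho)$, and hence affine in $\tau$. Moreover,

$$s_0=\rho-\frac12\Big(1+\frac1R\Big)\hat\rho+O(\gamma^2\rho).$$

For small $\gamma$, the ratio $r=s_0/\rho$ satisfies $|r-1/2|\le\zeta$. Therefore $t=t(r)$ and $r_l=r\chi_l$ define a control. Take $\vartheta=0$ and the set $C$ of Lemma 10. Our family consists of the $2^M$ copies of $C$, one in each page. They all contain $0$.

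Both $Y$ and $Y':=(y+\gamma^2s_0\varphi_k,0)$ have the form $(y+O(\gamma^2\rho),0)$. Since $\langle\varphi_{k'},y\rangle\ge\zeta\rho$ for every $k'$, both points lie in all the half-spaces when $\gamma$ is small. In particular, $Y$ lies in every page, so its $2^M$ projections are the copies of $A$.

Take midpoints of these copies along the coordinates of $\{0,1\}^M$. Use first the coordinates of $H_{k,R},\dots,H_{k,1},H_0$, in this order, and then the others. By Lemma 9, each round applies the corresponding Euclidean projection. The first $R+1$ rounds lead to $Y'$, and the remaining rounds fix it. Hence

$$UY=Y'=Y-\gamma^2\rho t(\lambda/q)^j(v_j,0).$$

This is (8) with $\kappa=1$. Since $M$ does not depend on $J$ or $\gamma$, Lemma 11 completes the proof. □

By Theorem 1(b), exponents close to $1/4$ cannot arise from nested bracketings. A polynomial loss nevertheless occurs for (1) itself.

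**Theorem 3.** *There is $c>0$ with the following property. For every $n$, there are a compact CAT(0) space $X$ of diameter at most $1$, closed convex subsets $C_0,\dots,C_5$ with nonempty intersection $F$, and a sequence (1) with $R_l=P_{C_l}$ such that*

$$d(x_1,F)\le\frac12\qquad\text{and}\qquad\sup_{i\ge n}\operatorname{res}(x_i)\ge c\,n^{-0.498}.$$

*Here $\alpha_i=1/2$ and $\sigma_i^l\in[1/150,149/150]$. Moreover, $C_0=C_3$ and $C_1=C_4$, and the four sets $C_0,C_1,C_2,C_5$ have total weights $1/20$, $1/20$, $4/5$, $1/10$ at every step.*

**Proof.** Take $q=10^6$, $\eta=10^{-6}$, $g_0=1.001$, and $g_l=1$ for $l\ge1$. By (5),

$$c_l=998.999\ \ (l<0),\qquad c_0=998.997998,\qquad c_1=1002,\qquad c_l=0\ \ (l\ge2).$$

Let $r_l=35/336$ for even $l$ and $r_l=25/336$ for odd $l$. Put

$$t=\frac{301}{336\,c_0},\qquad\lambda=\frac{301\,c_1}{311\,c_0}<0.971.$$

Both sides of the equality in (7) are then zero. The other conditions in (7) hold because $r_l\le r_0$ and $\lambda c_{-1}\le c_0$. Thus we have a constant control. The number $\nu$ defined by $\lambda=q^{-\nu}$ exceeds $0.0021$, so $1/(2+4\nu)<0.498$. Take $\vartheta=0.16$ and the set $C$ of Lemma 10.

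For $k=1,2$, let $\varphi_k=\varphi[b^k]$, where $b_i^k=1/2$ if $i\equiv k\pmod2$ and $b_i^k=1/4$ otherwise. Put $n_k=(-\gamma\varphi_k,1)$ and $H_k=\{p:\langle n_k,p\rangle\le0\}$. Glue a new copy $E^k$ of $E$ to $E$ along $H_k$, for $k=1,2$. By Lemma 3, the result $W$ is a proper CAT(0) space. Define the sets as follows:

- $C_5=C$ and $C_2=Z\times\{0\}$, both in $E$;
- $C_1=C_4$ is the copy of $C$ in $E^1$;
- $C_0=C_3$ is the copy of $C$ in $E^2$.

At the position $(j,\tau)$, let $s_k=0.03$ if $k\equiv j\pmod2$, and $s_k=0.01$ otherwise. Then

$$s_1\varphi_1+s_2\varphi_2=0.168\,\varphi[(r_{i-j})_i]. \tag{15}$$

Give the leaves for $C_0,\dots,C_5$ the masses

$$\tfrac1{20}-\mu_2,\quad\tfrac1{20}-\mu_1,\quad\tfrac45,\quad\mu_2,\quad\mu_1,\quad\tfrac1{10},\qquad\text{where }\mu_k=\frac{s_k\gamma\rho\|n_k\|^2}{2\langle n_k,A\rangle}.$$

Since $\gamma\rho/2\le\langle n_k,A\rangle\le3\gamma\rho/4$, we have $1/150\le\mu_k\le1/25$ for small $\gamma$. All six masses are then at least $1/150$, which gives the stated bounds on $\sigma_i^l$. The reflection $A_k$ of $A$ in $\partial H_k$ satisfies $\mu_k(A_k-A)=-s_k\gamma\rho n_k$.

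Every point in the following calculation has $Z$-coordinate $y+O(\gamma^2\rho)$. Over such a point, both hyperplanes $\partial H_k$ have height between $0.24\gamma\rho$ and $0.51\gamma\rho$ when $\gamma$ is small. In particular, $Y\in H_1\cap H_2$, so $Y$ lies in all three pages. Its projections are the three copies of $A$ and the point $\bar Y=(y+0.84\gamma^2\rho u,0)$.

We evaluate (1) at $Y$ from the inside, beginning with $A\in E$. The geodesic from a point $p\in E\setminus H_k$ to the copy of $A$ in $E^k$ has length $\|p-A_k\|$. It follows the Euclidean segment $[p,A_k]$ until that segment meets $\partial H_k$. Hence the first two combinations are

$$A-\frac{\gamma\rho s_1n_1}{0.1+\mu_1}\qquad\text{and}\qquad A-\frac{\gamma\rho(s_1n_1+s_2n_2)}{0.1+\mu_1+\mu_2}.$$

Indeed, both points have height at least $0.6\gamma\rho$, so they lie in $E\setminus(H_1\cup H_2)$.

The next combination is with $\bar Y$ and takes place in $E$. The leaf $\bar Y$ has mass $4/5$ and height $0$. From this stage on, the Euclidean averages therefore have height at most $0.2\gamma\rho$ and lie in all three pages. So the last two combinations are Euclidean as well, and

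$$UY=\tfrac15A+\tfrac45\bar Y-\gamma\rho(s_1n_1+s_2n_2).$$

This point has height $0.16\gamma\rho$, as $Y$ does. By (15), its $Z$-coordinate differs from that of $Y$ by

$$-0.168\,\gamma^2\rho u+\gamma^2\rho(s_1\varphi_1+s_2\varphi_2)=-0.168\,\gamma^2\rho t(\lambda/q)^jv_j.$$

Thus (8) holds with $\kappa=0.168$, and Lemma 11 applies. □

## 5. Applications to the Image Recovery Problem

The image recovery problem asks for a point in the intersection $F$ of closed convex sets $C_0,\dots,C_N$. In this case, $\operatorname{res}(x)=\max_kd(x,C_k)$.

In a Hilbert space, all bracketings give the same mapping. The Mann sequence is then gradient descent, with steps $1-\alpha_n$, for the convex function $\frac12\sum_kw_kd(\cdot,C_k)^2$, whose gradient is $1$-Lipschitz. If the steps are bounded away from zero, the standard estimate [4] gives $\operatorname{res}(x_n)=O(n^{-1/2})$.

For geodesic spaces, call an exponent $b$ *valid* for a class of bracketings if the following holds. For every $N$ and all weights $w_0,\dots,w_N$, there is $B$ such that

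$$\max_kd(x_n,C_k)\le Bn^{-b}\qquad(n\ge1)$$

for all admissible complete CAT(1) spaces, all closed convex sets with $F\ne\emptyset$, and all Mann sequences from the class with $\alpha_n=1/2$ and $d(x_1,F)\le1/2$.

**Theorem 4.** *For bracketings in which each set occurs exactly once, $b$ is valid if and only if $b\le1/4$. For nested bracketings with repetitions allowed, every $b<5/18$ is valid and no $b>0.498$ is valid.*

**Proof.** If $N\ge1$ and each set occurs once, the depth is at most $N$. Theorem 1(a) then applies with $b=1/4$. For $N=0$, take $\Lambda=1$. Theorem 1(b) gives the assertion for $b<5/18$.

A valid exponent $b>0$ implies $\sup_{i\ge n}\operatorname{res}(x_i)\le Bn^{-b}$. For $b>1/4$ in the first class, this contradicts Theorem 2 applied with an exponent in $]1/4,b[$. For $b>0.498$ in the second class, it contradicts Theorem 3. □

## 6. Conclusions

We studied Mann sequences for finitely many resolvents with a common minimizer and fixed total weights on admissible complete CAT(1) spaces. Under the hypotheses of Theorem 1, the Δ-convergence proved in [2] survives changes of bracketing, but the Hilbert space rate does not.

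When each resolvent occurs once, $1/4$ is the best residual exponent that holds for every number of resolvents. The obstruction already appears for equally weighted projections on compact CAT(0) spaces. These spaces depend on $n$ and have dimension $O(\log n)$, while the number of sets does not depend on $n$.

The nested combination of [2] has a strictly better worst case. With repetitions allowed, its optimal exponent lies in $[5/18,\,0.498]$. We have not determined this exponent, and we have not treated the Halpern-type scheme of [2].
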